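# A short proof of the iteration bounds for the Iri–Imai method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two iteration bounds of Sturm and Zhang for the Iri–Imai method. The linear program has $n$ inequality constraints, input length $L$, and a bounded feasible region with a given interior point. The potential function has exponent $n+l$. If the optimal value is known and the initial potential is $\mathcal O((n+l)L)$, the method stops within $\mathcal O((n+l)L)$ iterations for every $l\ge 1$. If the initial primal–dual potential is $\mathcal O(lL)$, the primal–dual variant stops within $\mathcal O(lL)$ iterations for every $l\ge\sqrt n$. Sturm and Zhang's choice $l=\sqrt{n+3}$ gives $\mathcal O(\sqrt nL)$. The proof rests on one sum-of-squares identity and a change of the step parameter.

**Key words:** Linear programming, Iri–Imai method, potential reduction, iteration complexity.

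## 1 Introduction

Karmarkar [6] established the polynomiality of his algorithm by showing that every iteration lowers a logarithmic potential function by a constant. For the problem $\max\{b^{\mathrm T}x: A^{\mathrm T}x\le c\}$ and an upper bound $z$ on its optimal value, this function is

$$\phi(x,z)=q\ln(z-b^{\mathrm T}x)-\sum_{i=1}^n\ln(c_i-a_i^{\mathrm T}x),\qquad q=n+l .$$

It need not be convex. In 1986, Iri and Imai [5] observed that $\Phi=e^{\phi}$ is convex for $l\ge1$, and proposed to minimize $\Phi$ by Newton's method with line searches.

Polynomial iteration bounds came later: $\mathcal O(n^8L)$ by Zhang and Shi [12], $\mathcal O(n^2L)$ by Imai [3], and $\mathcal O(nL)$ by Iri [4] when $l$ is a multiple of $n$ (see the account in [7]). Den Hertog, Roos and Terlaky [2] recast Iri's proof. Sturm and Zhang [7] obtained $\mathcal O(qL)$ for all $l\ge2$. They also added an update of $z$ and reached $\mathcal O(\sqrt nL)$ with $l=\sqrt{n+3}$, measuring progress, as Ye [11] had done, by the potential function of Tanabe [8] and Todd and Ye [9]. Tütüncü [10] later studied a different primal–dual variant.

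The proof in [7] is the only one we know of these two results. It uses a determinant inequality to control the slacks, expands $\phi$ in a power series along the Newton direction, and bounds every coefficient of that series. A further sequence of estimates handles the update of $z$.

We prove both results for the same algorithms, under the same assumptions, and for wider ranges of $l$. Three observations replace those estimates.

1. If the relative change of each slack is measured against that of the gap $z-b^{\mathrm T}x$, the Hessian of $\Phi$ is a sum of squares. This supplies all the bounds on the Newton direction.
2. After a fractional linear change of the step length, $\phi$ is a sum of convex logarithmic terms along that direction. No series is needed.
3. When $z$ is updated, the first-order terms in the primal–dual potential cancel, apart from the constant $l$.

Several ingredients are borrowed. The primal–dual algorithm and the multipliers in Lemma 3 are those of [7], and our identity (5) is a rearrangement of the first identity in Lemma 5 of [7]. Proving convexity of $\Phi$ by means of squares goes back to [5]. The change of step length is Karmarkar's projective idea restricted to a line, and the alternation between two kinds of potential reduction is Ye's. Our contribution is the shorter argument. We compare it with the June 1993 version of [7]; we have not seen the texts of the journal version or of [2].

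Section 2 sets up the problem and proves the identity. Section 3 derives from it the bound for the Iri–Imai algorithm, and Section 4 the bound for the primal–dual variant. Section 5 contains closing remarks.

**List of symbols:**

| Symbol | Meaning |
|---|---|
| $a_i$ | column $i$ of $A$ |
| $s_i,\ g$ | the slack $c_i-a_i^{\mathrm T}x$ and the gap $z-b^{\mathrm T}x$ |
| $z^*$ | the optimal value |
| $\phi,\ \Phi,\ \psi$ | logarithmic, multiplicative and primal–dual potentials |
| $d,\ h$ | the Newton direction of $\Phi$, and $\sqrt{-\nabla\phi^{\mathrm T}d}$ |
| $\beta,\ w_i$ | relative changes defined in (3); for the direction $d$, these are $\bar b$ and $\bar a_i-\bar b$ in [7] |
| $\lVert\cdot\rVert$ | the Euclidean norm |

## 2 Preliminaries

We work with the pair of problems

$$(D)\quad \max\{b^{\mathrm T}x: A^{\mathrm T}x\le c\},\qquad\qquad (P)\quad\min\{c^{\mathrm T}\lambda: A\lambda=b,\ \lambda\ge0\},$$

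where $A$ is an $m\times n$ matrix, the data are integers with input length $L$, and $b\ne0$ (otherwise every feasible point of $(D)$ is optimal). Let $\mathcal F=\{x:A^{\mathrm T}x\le c\}$ and $\mathcal F^0=\{x:A^{\mathrm T}x<c\}$.

**Assumption 1** *A point $x^0\in\mathcal F^0$ is given.*

**Assumption 2** *The set $\mathcal F$ is bounded.*

Both assumptions hold throughout. As in [7], we count the iterations needed to reach $z-b^{\mathrm T}x\le2^{-2L}$. An optimal vertex is then obtained by the standard rounding procedure [1], which is not part of the count.

Let $l\ge1$, $q=n+l$, $z\ge z^*$ and $x\in\mathcal F^0$. The slacks $s_i$ are positive. So is the gap $g$, since an interior point is not optimal. If $A\lambda=b$, then $c^{\mathrm T}\lambda-b^{\mathrm T}x=\sum_i s_i\lambda_i$.

We shall use the elementary inequality

$$\ln(1+y)\ge y-y^2\qquad(y\ge-\tfrac12).\tag{1}$$

It holds because the difference of the two sides vanishes at $0$, and its derivative $y(1+2y)/(1+y)$ has the sign of $y$ for $y>-\frac12$.

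Differentiation with respect to $x$ gives

$$\nabla\phi=\sum_i\frac{a_i}{s_i}-q\frac bg,\qquad \nabla^2\phi=\sum_i\frac{a_ia_i^{\mathrm T}}{s_i^2}-q\frac{bb^{\mathrm T}}{g^2},\qquad \frac{\nabla^2\Phi}{\Phi}=\nabla^2\phi+\nabla\phi\nabla\phi^{\mathrm T}.\tag{2}$$

For a direction $u\in\mathbb R^m$, put

$$\beta=\frac{b^{\mathrm T}u}{g},\qquad w_i=\frac{a_i^{\mathrm T}u}{s_i}-\beta,\qquad \eta=-\nabla\phi^{\mathrm T}u=l\beta-\sum_iw_i.\tag{3}$$

**Lemma 1 (Sum of squares)** *For every $u\in\mathbb R^m$,*

$$\frac{u^{\mathrm T}\nabla^2\Phi\,u}{\Phi}=\|w\|^2+(\eta-\beta)^2+(l-1)\beta^2.\tag{4}$$

*Moreover, $\nabla^2\Phi$ is positive definite.*

**Proof:**
By (2), and since $\sum_iw_i=l\beta-\eta$,

$$u^{\mathrm T}\nabla^2\phi\,u=\sum_i(\beta+w_i)^2-q\beta^2=\|w\|^2+l\beta^2-2\beta\eta .$$

Adding $\eta^2$ gives (4). If (4) vanishes, then $w=0$, so $a_i^{\mathrm T}u=\beta s_i$ for all $i$. Hence $A^{\mathrm T}u\le0$ or $A^{\mathrm T}(-u)\le0$, and the boundedness of $\mathcal F$ forces $u=0$. □

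## 3 Using the Newton direction

From here on, $\beta$ and $w$ refer to the Newton direction $u=d:=-(\nabla^2\Phi)^{-1}\nabla\Phi$. For this direction the left side of (4) equals $-\nabla\phi^{\mathrm T}d=\eta$. Writing $\eta=h^2$ with $h\ge 0$, we obtain

$$\|w\|^2+(h^2-\beta)^2+(l-1)\beta^2=h^2 ,\tag{5}$$

and in particular

$$\|w\|\le h,\qquad |h^2-\beta|\le h.\tag{6}$$

The next two lemmas show that a large $h$ yields a good step, while a small $h$ yields a better upper bound.

**Lemma 2 (Large $h$)** *If $h\ge\frac13$, there is a $t>0$ such that $x+td\in\mathcal F^0$ and*

$$\phi(x,z)-\phi(x+td,z)\ge\tfrac1{64}.$$

**Proof:**
By (5), and since $\beta\le h^2+h$,

$$\|w\|^2+l\beta^2=h^2(1-h^2+2\beta)\le h^2(1+h)^2 .$$

Let $\tau=1/(2(1+h)^2)$. As $l\ge1$, the numbers $|\tau\beta|$ and $|\tau w_i|$ are at most $\tau h(1+h)<\frac12$. Take

$$t=\frac{\tau}{1+\tau\beta}.$$

At $x+td$, the gap and the slacks are

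$$g(1-t\beta)=\frac{g}{1+\tau\beta},\qquad s_i\bigl(1-t(\beta+w_i)\bigr)=\frac{s_i(1-\tau w_i)}{1+\tau\beta}.$$

All are positive. Using (1), and $l\beta-\sum_iw_i=h^2$ from (3), we find

$$\begin{aligned}
\phi(x,z)-\phi(x+td,z)&=l\ln(1+\tau\beta)+\sum_i\ln(1-\tau w_i)\\
&\ge\tau h^2-\tau^2\bigl(l\beta^2+\|w\|^2\bigr)\\
&\ge\tau h^2-\tau^2h^2(1+h)^2=\frac14\Bigl(\frac h{1+h}\Bigr)^2\ge\frac1{64}.
\end{aligned}$$

□

**Lemma 3 (Small $h$)** *Suppose that $h<\frac13$. Then $\gamma:=1-h^2+\beta$ is positive, and $v:=w/\gamma$ satisfies $\|v\|<\frac12$. The vector $\lambda'$ given by*

$$\lambda_i'=\frac{g}{q}\cdot\frac{1+v_i}{s_i}\tag{7}$$

*satisfies $\lambda'>0$, $A\lambda'=b$ and*

$$c^{\mathrm T}\lambda'=z-\frac{\kappa}{q}\,g,\qquad\text{where}\quad \kappa:=l-\sum_iv_i=\frac{l-(l-1)h^2}{\gamma}>0.\tag{8}$$

*In particular, $z>z^*$.*

**Proof:**
By (6), $\gamma>\frac23$ and $\|w\|<\frac13$. Hence $\|v\|<\frac12$ and $\lambda'>0$.

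By the last formula in (2), the Newton equation reads $\nabla^2\phi\,d+(1-h^2)\nabla\phi=0$. Inserting the first two formulas turns it into

$$\sum_i(\gamma+w_i)\frac{a_i}{s_i}=q\gamma\,\frac bg ,$$

which says that $A\lambda'=b$. Consequently

$$c^{\mathrm T}\lambda'-b^{\mathrm T}x=\sum_is_i\lambda_i'=\frac gq\Bigl(n+\sum_iv_i\Bigr)=g\Bigl(1-\frac\kappa q\Bigr).$$

By (3), $\gamma\kappa=l\gamma-(l\beta-h^2)=l-(l-1)h^2>0$. This proves (8), and weak duality gives $z^*\le c^{\mathrm T}\lambda'<z$. □

We use the following convention for a line search along $d\neq0$. The ray $x+td$, $t\ge0$, leaves $\mathcal F^0$ at some point. If the gap is positive there, then $\phi$ tends to $+\infty$ at that point, and the minimum along the ray is attained in $\mathcal F^0$. If the gap is zero there, that point is optimal and the algorithm stops with it.

**Algorithm 1** (Iri and Imai. Input: $A,b,c,l,x^0,z^*$)

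- **Step 0** Let $k=0$.
- **Step 1** Stop if $z^*-b^{\mathrm T}x^k\le2^{-2L}$.
- **Step 2** Compute $d$ at $(x^k,z^*)$, and let $x^{k+1}$ minimize $\phi(\cdot,z^*)$ along $d$.
- **Step 3** Increase $k$ by one and go to Step 1.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $l\ge1$, and suppose that $\phi(x^0,z^*)\le\mathcal O((n+l)L)$. Then Algorithm 1 stops within $\mathcal O((n+l)L)$ iterations.*

**Proof:**
Since $z=z^*$, Lemma 3 shows that $h\ge\frac13$ at every iterate. By Lemma 2, each iteration lowers $\phi$ by at least $\frac1{64}$.

Let $M$ be the largest value of any slack on $\mathcal F$. It is attained at a vertex, so $M\le2^{\mathcal O(L)}$ by Cramer's rule. If $x^k$ fails the stopping test, then

$$-2qL\ln2-n\ln M<\phi(x^k,z^*)\le\phi(x^0,z^*)-\frac k{64}.$$

Hence $k=\mathcal O(qL)$. □

## 4 Reducing the primal–dual potential

For $x\in\mathcal F^0$ and $\lambda>0$ with $A\lambda=b$, let $z=c^{\mathrm T}\lambda$ and define

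$$\psi(x,\lambda)=\phi(x,z)-\sum_i\ln\lambda_i=q\ln g-\sum_i\ln(s_i\lambda_i).$$

Since $\sum_is_i\lambda_i=g$, the arithmetic–geometric mean inequality yields

$$\psi(x,\lambda)\ge l\ln g+n\ln n.\tag{9}$$

When $\lambda$ is held fixed, a step in $x$ changes $\psi$ and $\phi$ by the same amount, so Lemma 2 covers the case $h\ge\frac13$. The other case is as follows.

**Lemma 4 (Updating the bound)** *Let $l\ge\sqrt n$, and suppose that $h<\frac13$ at $(x,c^{\mathrm T}\lambda)$. Then the vector $\lambda'$ of Lemma 3 satisfies*

$$\psi(x,\lambda)-\psi(x,\lambda')>\tfrac1{20}.$$

**Proof:**
We use (7) and (8), then $\ln(1-y)\le-y$ and (1), and finally $\kappa+\sum_iv_i=l$:

$$\begin{aligned}
\psi(x,\lambda')&=l\ln g+n\ln q+q\ln\Bigl(1-\frac\kappa q\Bigr)-\sum_i\ln(1+v_i)\\
&\le l\ln g+n\ln q-\kappa-\sum_iv_i+\|v\|^2\\
&<l\ln g+n\ln q-l+\tfrac14 .
\end{aligned}$$

By (9), the reduction therefore exceeds $l-n\ln(q/n)-\frac14$. Since $l\ge\sqrt n$,

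$$l-n\ln\frac qn=\int_0^{l/\sqrt n}\frac{y\,dy}{1+y/\sqrt n}\ge\int_0^1\frac{y\,dy}{1+y}=1-\ln2>\frac3{10}.$$

□

**Algorithm 2** (Sturm and Zhang, who take $l=\sqrt{n+3}$. Input: $A,b,c,l,x^0,z^0$)

- **Step 0** Let $k=0$.
- **Step 1** Stop if $z^k-b^{\mathrm T}x^k\le2^{-2L}$.
- **Step 2** Compute $d$, $h$ and $\beta$ at $(x^k,z^k)$.
- **Step 3** If $h\ge\frac13$, let $x^{k+1}$ minimize $\phi(\cdot,z^k)$ along $d$, and let $z^{k+1}=z^k$.
- **Step 4** If $h<\frac13$, let $x^{k+1}=x^k$ and
$$z^{k+1}=z^k-\frac{l-(l-1)h^2}{q(1-h^2+\beta)}\,(z^k-b^{\mathrm T}x^k).$$
- **Step 5** Increase $k$ by one and go to Step 1.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $l\ge\sqrt n$. Suppose that $z^0=c^{\mathrm T}\lambda^0$ for some $\lambda^0>0$ with $A\lambda^0=b$ and $\psi(x^0,\lambda^0)\le\mathcal O(lL)$. Then Algorithm 2 stops within $\mathcal O(lL)$ iterations. For $l=\sqrt{n+3}$, the bound is $\mathcal O(\sqrt nL)$.*

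**Proof:**
Put $\lambda^{k+1}=\lambda^k$ when Step 3 applies, and $\lambda^{k+1}=\lambda'$ when Step 4 applies. By Lemma 3, every $\lambda^k$ is positive and feasible for $(P)$, and $z^k=c^{\mathrm T}\lambda^k\ge z^*$. By Lemmas 2 and 4, each iteration lowers $\psi$ by at least $\frac1{64}$. If $(x^k,z^k)$ fails the stopping test, then (9) gives

$$n\ln n-2lL\ln2<\psi(x^k,\lambda^k)\le\psi(x^0,\lambda^0)-\frac k{64}.$$

Hence $k=\mathcal O(lL)$. □

## 5 Conclusions

Theorems 1 and 2 contain the two theorems of [7], with the initialization hypotheses stated there in Lemmas 1 and 9. Theorem 1 also covers $1\le l<2$, and so includes the exponent $q=n+1$ of Iri and Imai. The guaranteed reduction per iteration is $\frac1{64}$, against $0.007$ for Algorithm 2 in [7]. Exact line searches are unnecessary, since the explicit step of Lemma 2 already achieves this reduction.

The threshold $\frac13$ is the one used in [7], and (5) gives somewhat more. By the Cauchy–Schwarz inequality,

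$$\gamma-|w_i|\ge1-|h^2-\beta|-|w_i|\ge1-\sqrt2\,h .$$

Thus $\gamma$ and $\lambda'$ are positive, and (8) holds, whenever $h^2<\frac12$. This recovers Iri's inequality $h^2\ge\frac12$ for $z=z^*$ [4], although neither theorem needs it.
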